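\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\T{\mathsf{T}}

\title{Gradient Equilibrium for Restorative Losses: \\ A Single Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angelopoulos, Jordan, and Tibshirani showed that online gradient descent with a
constant step size drives the average gradient to zero on restorative losses.
Their result covers four regimes, each with its own proof. We give one short
proof for all four. After the last visit of the iterates to a ball, step lengths
add up in the $\ell_2$ or $\ell_\infty$ norm rather than the $\ell_1$ norm, and
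the triangle inequality does the rest. We recover the original bounds with their
constants, and the same argument handles varying step sizes and projections. For
multivariate losses with zero curvature and horizon $h_T$, it also improves the
rate from $\sqrt{(1+h_T)/T}$ to $h_T/T + 1/\sqrt{T}$, which is sharp.
\end{abstract}

\section{Introduction}

Many goals in sequential prediction, such as unbiasedness and coverage, ask that
errors cancel over time. Angelopoulos, Jordan, and Tibshirani \cite{AJT}
expressed these goals as a single condition on gradients, which they named
gradient equilibrium. Their central result (Propositions 4--7 in the arXiv
version, whose numbering we use) is that gradient descent meets this condition
on any sequence of losses whose negative gradients, far from the origin, do not
point outward, subject to bounds on the gradients and on how far is far.

That result comes in four parts, according to the dimension and to the strength
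of the inward pull. In this paper we show that they are cases of one inequality.
The regime affects only an exponent $p \in \{2,\infty\}$, which can be read off
from a single gradient step.

We first state the result and compare the two proofs. Section \ref{sec:gd}
contains the complete new proof, which uses no outside results. Section
\ref{sec:steps} turns to varying step sizes, Section \ref{sec:discussion}
concludes, and Appendix \ref{app:constraints} covers projections.

\subsection{Gradient equilibrium}

Let $\ell_t : \R^d \to \R$, $t = 1,2,3,\dots$ be subdifferentiable losses, not
necessarily convex, and write $g_t(\theta)$ for any generalized subgradient of
$\ell_t$ at $\theta$. From an arbitrary $\theta_1 \in \R^d$, gradient descent with
step sizes $\eta_t > 0$ sets
\begin{equation}
\label{eq:gd}
\theta_{t+1} = \theta_t - \eta_t g_t(\theta_t), \quad t = 1,2,3,\dots.
\end{equation}

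\begin{definition}[\cite{AJT}]
The iterates satisfy \emph{gradient equilibrium} if
$\bar{g}_T = \frac{1}{T} \sum_{t=1}^T g_t(\theta_t)$ tends to zero as
$T \to \infty$.
\end{definition}

Write $\|\cdot\|$ for the Euclidean norm. The loss $\ell_t$ is
\emph{restorative}, with \emph{horizon} $h_t \geq 0$, if
$g_t(\theta)^\T \theta$ has a nonnegative lower bound, called the
\emph{curvature}, whenever $\|\theta\| > h_t$. Table \ref{tab:regimes} lists the
four sets of assumptions in \cite{AJT}. We express their Lipschitz assumptions as
gradient bounds, which is how they are used there. No other property of $g_t$
will be needed.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllcc}
\toprule
Regime & Gradient bound & When $\|\theta\| > h_t$ & $p$ & In \cite{AJT} \\
\midrule
(a) Zero curvature, $d=1$ & $|g| \leq L$ & $g\theta \geq 0$ & $\infty$ & Prop.~4 \\
(b) Zero curvature & $\|g\| \leq L$ & $g^\T\theta \geq 0$ & $2$ & Prop.~5 \\
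(c) Positive curvature & $\|g\| \leq L$ & $g^\T\theta \geq \eta_t L^2/2$ & $\infty$ & Prop.~6 \\
(d) Quadratic curvature & $\|g\| \leq L_t$ if $\|\theta\| \leq h_t$ &
  $g^\T\theta \geq \eta_t \|g\|^2/2$ & $\infty$ & Prop.~7 \\
\bottomrule
\end{tabular}
\caption{\it The four regimes and their exponents. The conditions in a row are
assumed for all $t$, all $\theta$, and all subgradients $g = g_t(\theta)$. In
(a)--(c) we set $L_t = L$.}
\label{tab:regimes}
\end{table}

Here is the result to be proved.

\begin{proposition}[{\cite[Propositions 4--7]{AJT}}]
\label{prop:main}
Run \eqref{eq:gd} with a constant step size $\eta_t = \eta$, and let $h_t,L_t$ be
nondecreasing. In regimes (a), (c), and (d),
\begin{equation}
\label{eq:fast}
\|\theta_{T+1}\| \leq \max\{\|\theta_1\|, h_T\} + \eta L_T, \qquad
\|\bar{g}_T\| \leq \frac{2\|\theta_1\|}{\eta T} + \frac{h_T}{\eta T} +
\frac{L_T}{T}.
\end{equation}
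In regime (b),
\begin{equation}
\label{eq:slow}
\|\theta_{T+1}\|^2 \leq \|\theta_1\|^2 + \eta^2 L^2 T + 2\eta L \sum_{t=1}^T h_t,
\qquad
\|\bar{g}_T\| \leq \frac{2\|\theta_1\|}{\eta T} +
\sqrt{\frac{L^2}{T} + \frac{2 L h_T}{\eta T}},
\end{equation}
where the first bound does not require $h_t$ to be monotone. In every regime,
gradient equilibrium holds if $h_t = o(t)$ and $L_t = o(t)$.
\end{proposition}

\subsection{Comparison to the original proof}

The proof in \cite[Appendices A.2--A.5]{AJT} is already elementary, but it
analyzes the trajectory four times. Regimes (a), (c), and (d) each get an
induction on $T$ with a split into cases, and (a) has further subcases according
to sign. Regime (b) gets a different argument, which sums squared norms. All four
are then repeated for projected gradient descent.

We analyze the trajectory once. With only the triangle inequality, steps of
length at most $a_1,\dots,a_T$ can carry a point a distance
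$\|(a_1,\dots,a_T)\|_1$. Beyond the horizon, restorativeness improves this
$\ell_1$ norm to an $\ell_p$ norm. We therefore discard everything before the
last visit to a ball that contains the horizons. What remains is one ordinary
step followed by $\ell_p$ steps, and these combine in one line. There is no
invariant to guess and maintain, and the univariate and multivariate cases no
longer need different methods.

\subsection{Related work}

\subsubsection{Historical roots}

The individual ingredients below are old. Expanding a square and dropping a cross
term of the right sign is the key step in Blackwell's approachability theorem
\cite{Blackwell} and in Novikoff's analysis of the perceptron \cite{Novikoff}.
Indeed, our case $p = 2$ can be read as Blackwell's estimate for the distance to
a ball. Cutting a path at its last visit to a bounded set is a standard device
for processes with inward drift; see, for example, Pemantle and Rosenthal
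\cite{PR}. Turning an iterate bound into a long-run guarantee by telescoping is
the method of Gibbs and Cand\`es \cite{GC} in online conformal prediction. It was
developed further in \cite{ACT} and stated for general losses in \cite{AJT}.

\subsubsection{Recent developments}

The closest later works keep the division into regimes. Romano, Zaffran, and
Tibshirani \cite{RZT} extend (a)--(c) to momentum methods in three separate
propositions, and note that horizons may be replaced by their running maximum.
Ge and Tibshirani \cite{GT} give stochastic versions, with separate theorems for
weak and strong curvature. Their Remark 4.6 points out that a step taken beyond
the horizon in regime (d) cannot increase the norm. This fact also underlies the
proofs of (c) and (d) in \cite{AJT}, and we use it too. Both \cite{RZT} and
\cite{GT} have multivariate zero-curvature bounds of the form \eqref{eq:slow}.

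In other directions, Lee, Haghtalab, Jordan, and Tibshirani \cite{LHJT} give
reductions between gradient equilibrium and approachability, and quote the
guarantee for gradient descent from \cite{AJT}. Ramalingam, Kiyani, and Roth
\cite{RKR} prove $O(\sqrt{T})$ iterate growth for group-conditional quantile
losses. Ding, Gibbs, and Tibshirani \cite{DGT} treat constraints by lazy gradient
descent, and Liu, Dobriban, and Orabona \cite{LDO} generalize their result by
deriving cumulative gradient bounds from regret bounds. We know of no earlier
statement of the common $\ell_p$ bound in Proposition \ref{prop:lp}, or of the
rate it gives in regime (b).

\section{Gradient descent}
\label{sec:gd}

Fix a regime from Table \ref{tab:regimes}, let $p$ be its exponent, and put
$a_t = \eta_t L_t$. Until Section \ref{sec:constant}, the step sizes may vary and
no sequence is assumed to be monotone.

\subsection{A single step}

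The following lemma is the only place where the assumptions on the losses enter.

\begin{lemma}
\label{lem:step}
For every $t$ and $\theta$, and $g = g_t(\theta)$,
\[
\|\theta - \eta_t g\| \leq
\begin{cases}
\|\theta\| + a_t & \text{if $\|\theta\| \leq h_t$}, \\[2pt]
\big\| (\|\theta\|, a_t) \big\|_p & \text{if $\|\theta\| > h_t$}.
\end{cases}
\]
In particular, $\|\theta - \eta_t g\| \leq \|\theta\| + a_t$ always holds.
\end{lemma}

\begin{proof}
The first line is the triangle inequality. For the second, expand
\[
\|\theta - \eta_t g\|^2 = \|\theta\|^2 - 2\eta_t g^\T\theta + \eta_t^2 \|g\|^2.
\]
In (b), the middle term is nonpositive and the last is at most $a_t^2$. In (c) and
(d), the last two terms have a nonpositive sum. In (a), the numbers $\theta$ and
$\eta_t g$ lie on the same side of zero, so they differ by at most
$\max\{|\theta|, |\eta_t g|\} \leq \max\{|\theta|, a_t\}$.
\end{proof}

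\subsection{The last visit}

We now bound the iterates in all regimes at once.

\begin{proposition}
\label{prop:lp}
Let $H_T = \max\{\|\theta_1\|, h_1, \dots, h_T\}$. Gradient descent \eqref{eq:gd}
satisfies
\begin{equation}
\label{eq:lp}
\|\theta_{T+1}\| \leq H_T + \big\| (a_1,\dots,a_T) \big\|_p.
\end{equation}
\end{proposition}

\begin{proof}
Write $r_t = \|\theta_t\|$, and let $s$ be the last time in $\{1,\dots,T\}$ with
$r_s \leq H_T$; time $1$ qualifies. Lemma \ref{lem:step} gives
$r_{s+1} \leq H_T + a_s$, and $r_{t+1} \leq \|(r_t,a_t)\|_p$ for $s < t \leq T$.
Substituting each bound into the next, and then using the triangle inequality in
$\ell_p$,
\begin{equation}
\label{eq:chain}
r_{T+1} \leq \big\| (r_{s+1}, a_{s+1}, \dots, a_T) \big\|_p
\leq H_T + \big\| (a_s, a_{s+1}, \dots, a_T) \big\|_p.
\end{equation}
This implies \eqref{eq:lp}.
\end{proof}

\subsection{Constant step sizes}
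\label{sec:constant}

It remains to pass from iterates to gradients.

\begin{proof}[Proof of Proposition \ref{prop:main}]
Here \eqref{eq:lp} gives
$\|\theta_{T+1}\| \leq \max\{\|\theta_1\|, h_T\} + \eta L_T T^{1/p}$. Summing
\eqref{eq:gd} gives $\eta T \bar{g}_T = \theta_1 - \theta_{T+1}$, and hence
\begin{equation}
\label{eq:rate}
\|\bar{g}_T\| \leq \frac{2\|\theta_1\|}{\eta T} + \frac{h_T}{\eta T} +
\frac{L_T}{T^{1-1/p}}.
\end{equation}
This proves \eqref{eq:fast}, and it proves gradient equilibrium in all four
regimes (recall that $L_T = L$ when $p = 2$).

For the particular form \eqref{eq:slow}, square either line of Lemma
\ref{lem:step} to get
$\|\theta_{t+1}\|^2 \leq \|\theta_t\|^2 + a_t^2 + 2 a_t h_t$, so that
\begin{equation}
\label{eq:sum}
\|\theta_{T+1}\|^2 \leq \|\theta_1\|^2 + \sum_{t=1}^T (a_t^2 + 2 a_t h_t).
\end{equation}
This is the first bound in \eqref{eq:slow}. The second follows from the same
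identity for $\bar{g}_T$, using $h_t \leq h_T$ and
$\sqrt{x+y} \leq \sqrt{x} + \sqrt{y}$.
\end{proof}

The proof of the main result is now complete. The summation \eqref{eq:sum} is the
one in \cite{AJT}, and we include it only to recover \eqref{eq:slow} as stated
there. As a bound on the average gradient it is superseded by \eqref{eq:rate}, as
we show next.

\subsection{Sharpness under zero curvature}

Consider regime (b) with $L > 0$, and set $x = 1/\sqrt{T}$ and
$u = h_T/(\eta L T)$. Apart from their common first term, the gradient bounds in
\eqref{eq:rate} and \eqref{eq:slow} are $L(x+u)$ and $L\sqrt{x^2+2u}$. The latter
is worse than the trivial bound $\|\bar{g}_T\| \leq L$ unless
$u \leq (1-x^2)/2$. In that range $u \leq 1-x$, so
\[
(x+u)^2 = x^2 + u(u+2x) \leq x^2 + 2u.
\]
Thus \eqref{eq:rate} is at least as strong whenever the gradient bound in
\eqref{eq:slow} says anything. For $h_T = \sqrt{T}$, for instance, the rate
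improves from $T^{-1/4}$ to $T^{-1/2}$. In fact, the first inequality in
\eqref{eq:chain} identifies the exact worst case. The proof of the next result is
in Appendix \ref{app:sharp}.

\begin{proposition}
\label{prop:sharp}
Let $d \geq 2$, $\theta_1 = 0$, $\eta_t = \eta$, and $h_t = m \eta L$ for all
$t$, where $L > 0$ and $0 \leq m < T$ is an integer. Over all losses in regime
(b) and all choices of subgradients, the maximum of $\|\bar{g}_T\|$ is
\[
\frac{L}{T} \sqrt{T + m^2 + m},
\]
and it is attained by convex losses.
\end{proposition}

In this setting \eqref{eq:rate} gives $L(m + \sqrt{T})/T$, which is within a factor
$\sqrt{2}$ of the maximum.

\section{Arbitrary step sizes}
\label{sec:steps}

Neither \eqref{eq:lp} nor \eqref{eq:sum} used constancy of the step size. They
therefore already contain the four iterate bounds of
\cite[Proposition 13]{AJT}, since
$\|(a_1,\dots,a_T)\|_\infty \leq L_T \max_{t \leq T} \eta_t$ for nondecreasing
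$L_t$. The passage to gradients is by summation by parts, as in \cite{AJT}.

\begin{corollary}
\label{cor:steps}
Let $\Delta_1 = 1/\eta_1$ and $\Delta_t = 1/\eta_t - 1/\eta_{t-1}$ for $t \geq 2$.
Let $B_T$ be the smaller of the bounds on $\|\theta_{T+1}\|$ given by
\eqref{eq:lp} and \eqref{eq:sum}. In every regime,
\[
\|\bar{g}_T\| \leq \frac{2 B_T}{T} \sum_{t=1}^T |\Delta_t|.
\]
If $\eta_t = c t^{-\alpha}$ with $c > 0$ and $\alpha \in (0,1)$, and both $h_t$
and $L_t$ are $o(t^{1-\alpha})$, then gradient equilibrium holds.
\end{corollary}

\begin{proof}
We have
\[
T \bar{g}_T = \sum_{t=1}^T \frac{\theta_t - \theta_{t+1}}{\eta_t}
= \sum_{t=1}^T \Delta_t (\theta_t - \theta_{T+1}).
\]
Since $B_T$ is nondecreasing and at least $\|\theta_1\|$, it bounds the norm of
every iterate in this sum, which proves the inequality. For
$\eta_t = c t^{-\alpha}$, the right side equals $2B_T/(c T^{1-\alpha})$. Both
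$H_T$ and $\max_{t \leq T} a_t$ are $o(T^{1-\alpha})$. In regime (b), so is
$\|(a_1,\dots,a_T)\|_2$, because
$\sum_{t \leq T} t^{-2\alpha} \leq \sum_{t \leq T} t^{-\alpha}
\leq T^{1-\alpha}/(1-\alpha)$.
\end{proof}

\begin{remark}
Substituting $B_T$ gives the gradient bounds in \cite[Proposition 13]{AJT}. We
read that proposition with two apparent misprints corrected. In its part (b), the
square root in the gradient bound lacks the factor $2$ that the derivation
produces, both there and here. In its part (d), the curvature is printed with
$\eta_t^2$ in place of $\eta_t$. That condition would admit
$\ell_t(\theta) = 4\theta^2$ with $\eta_t = 1/2$, for which
$\theta_{t+1} = -3\theta_t$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The four guarantees for restorative losses follow from one statement: the norm
of the iterate is at most the radius of a ball, containing the starting point and
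the horizons, plus an $\ell_p$ norm of the step bounds. The two rates $1/\sqrt{T}$
and $1/T$ correspond to $p = 2$ and $p = \infty$. The simplification and the
sharper rate have the same cause. Summing squared norms charges for the horizon
at every step, whereas starting from the last visit charges for it once.

The applications in \cite{AJT} to debiasing, quantile tracking, and regularized
regression proceed by checking a row of Table \ref{tab:regimes}, and we have not
revisited those checks. Our argument is also pathwise. The last visit is not a
stopping time, so the proof does not transfer as written to losses that are
restorative only in conditional expectation, as in \cite{GT}.

\appendix

\section{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}

Let $a = \eta L$. Since $\|\bar{g}_T\| = r_{T+1}/(\eta T)$, we must show that the
maximum of $r_{T+1}^2/a^2$ is $T + m^2 + m$.

\paragraph{Upper bound.}
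Take $s$ as in the proof of Proposition \ref{prop:lp}, and let
$k = \min\{s, m+1\}$. Every step has length at most $a$, and
$r_{s+1} \leq H_T + a = (m+1)a$, so $r_{s+1} \leq ka$. The first inequality in
\eqref{eq:chain} now gives
\[
r_{T+1}^2 / a^2 \leq k^2 + T - s \leq T + k(k-1) \leq T + m(m+1).
\]

\paragraph{Lower bound.}
The iterates will move straight out of the ball and then follow the spiral used
in \cite{AJT} to show that $\sqrt{T}$ growth can occur. Fix a unit vector $e$.
For $t \leq m+1$, let $\ell_t(\theta) = L\|\theta - mae\|$, and choose the
subgradient $-Le$ at $\theta_t = (t-1)ae$. This loss is restorative because
$(\theta - mae)^\T \theta > 0$ when $\|\theta\| > ma$. These steps end with
$r_{m+2} = (m+1)a$.

For $t > m+1$, take a unit vector $v_t$ orthogonal to $\theta_t$, let
$\ell_t(\theta) = L|v_t^\T \theta|$, and choose the subgradient $Lv_t$ at
$\theta_t$. This loss is restorative because
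$g_t(\theta)^\T \theta = \ell_t(\theta) \geq 0$. Each such step adds exactly $a^2$
to the squared norm, so
\[
r_{T+1}^2/a^2 = (m+1)^2 + (T-m-1) = T + m^2 + m.
\]
All of these losses are convex and $L$-Lipschitz. \qed

\section{Constraints}
\label{app:constraints}

Let $C \subseteq \R^d$ be closed and convex with $0 \in C$, and let $\Pi_C$ be the
Euclidean projection onto $C$. Projected gradient descent starts at
$\theta_1 \in C$ and sets
\[
z_{t+1} = \theta_t - \eta g_t(\theta_t), \qquad \theta_{t+1} = \Pi_C(z_{t+1}).
\]
For $t \geq 2$, the vector $n_t = (z_t - \theta_t)/\eta$ is normal to $C$ at
$\theta_t$, meaning that $n_t^\T (y - \theta_t) \leq 0$ for all $y \in C$. Let
$n_1$ be any normal vector at $\theta_1$, and put $z_1 = \theta_1 + \eta n_1$.
Constrained gradient equilibrium, in the sense of \cite{AJT}, asks that the
average of $g_t(\theta_t) + n_t$ tend to zero. The following is their
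Proposition 17.

\begin{corollary}
For projected gradient descent, Proposition \ref{prop:main} holds with
$\theta_1$, $\theta_{T+1}$, and $\bar{g}_T$ replaced by $z_1$, $z_{T+1}$, and
$\frac{1}{T} \sum_{t=1}^T (g_t(\theta_t) + n_t)$. The conditions in Table
\ref{tab:regimes} are needed only for $\theta \in C$.
\end{corollary}

\begin{proof}
Taking $y = 0$ shows that $n_t^\T \theta_t \geq 0$, so
$\|\theta_t\| \leq \|z_t\|$. Let $s$ be the last time in $\{1,\dots,T\}$ with
$\|\theta_s\| \leq H_T$. Lemma \ref{lem:step} then gives
\[
\|z_{s+1}\| \leq H_T + a_s, \qquad
\|z_{t+1}\| \leq \big\| (\|z_t\|, a_t) \big\|_p \quad \text{for $s < t \leq T$},
\]
as well as $\|z_{t+1}\|^2 \leq \|z_t\|^2 + a_t^2 + 2a_t h_t$ for all $t$. Hence
\eqref{eq:chain} and \eqref{eq:sum} hold for the norms $\|z_t\|$, and replacing
$\theta_1$ by $z_1$ can only increase $H_T$. Finally,
$z_t - z_{t+1} = \eta (g_t(\theta_t) + n_t)$, so the average telescopes to
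$(z_1 - z_{T+1})/(\eta T)$, and the gradient bounds follow as in Section
\ref{sec:constant}.
\end{proof}

\end{document}
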